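# Data Center Server Provision: The Exact Cost of a Finite Buffer for Identical Servers with Heavy-Tailed Setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Neely gave a distributed sleep control algorithm with queues of size $O(V)$ and cost within $O(1/V)$ of optimal. This paper determines how far that guarantee can be improved. Take $N$ identical servers with one optimal sleep option, a constant rejection price, and setup tail $Lx^{-\beta}$, $\beta>2$. Let the load $\lambda/\mu$ be a non-integer at which optimal operation mixes sleep and activity. We find in closed form, up to a factor $1+o(1)$, the least expected cost gap of any causal policy with buffer $B$. Its order is $B^{-k(\beta-1)}$, where $k=N-\lfloor\lambda/\mu\rfloor$. For $k\ge2$, the optimal constant is approached by keeping the buffer almost full and draining it once $k-1$ servers are stuck in setup. The Wei–Neely algorithm has the optimal order, but loses an explicit factor that can be arbitrarily large. For heterogeneous servers with a unique Lagrange multiplier and finite fourth moments, its expected gap is $o(V^{-3})$. No policy raises the exponent 3 on all such instances.

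## I. Introduction

### A. Overview

In the model of Wei and Neely [1], an active server may commit to a period of sleep, which is followed by a setup of random length. A front end admits or rejects requests. Their algorithm keeps every queue below $Vc_{\max}+R_{\max}$ and comes within $O(1/V)$ of the minimum time average cost. They assume that setup times have finite fourth moments, and regard this condition as mainly of theoretical interest.

This paper shows that the setup tail can determine the whole tradeoff. A near optimal controller must keep sending servers to sleep, and each sleep may end in a very long setup. If enough servers are stuck together, the buffer overflows. The controller cannot avoid this risk, but it can choose when to take it. The main difficulty is to find the best timing among all causal policies.

### B. Related works

For systems that act in every slot, Huang and Neely [3] show that the backlog concentrates near a scaled Lagrange multiplier. Supittayapornpong and Neely [4] use this to obtain losses exponentially small in the buffer size. Our analysis of the algorithm of [1] follows that idea. Lower bounds on cost and delay go back to Berry and Gallager [5]. Vineeth and Mukherji [6] identify several regimes for monotone policies in a controlled M/M/1 queue, including a $1/V$ tradeoff at corner points of the cost curve. These models have no setup times. The later renewal framework of Wei and Neely [2] bounds conditional residual lifetimes, which excludes power-law tails.

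The closest results concern *uncontrolled* heavy-tailed on-off sources. For $N$ independent identical sources, Jelenković and Momčilović [7] show that the loss rate is asymptotic to
$$\nu\binom Nk\big(\pi\Pr[X^e>B/\nu]\big)^k .$$
Here $k$ active sources are needed to fill the buffer, $\nu$ is the resulting fill rate, $\pi$ is the probability of being active, and $X^e$ is a residual activity period. Zwart, Borst and Mandjes [8] treat heterogeneous sources with an infinite buffer. The principle that $k$ simultaneous long periods cause the loss is taken from this literature. In our problem the controller decides when those periods can begin, so they are not independent. Tail-optimal multi-server control has been studied for heavy-tailed job sizes [9], where the decision is which job to serve.

Our tools are standard: linear programming duality, a Palm-type conditioning formula, a verification argument from optimal control, and drift and truncation bounds.

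### C. Contributions

The first three results concern identical servers under Assumption 1 below. The instance is fixed while $B$ or $V$ grows.

- Every causal policy has gap at least $(1-o(1))\Gamma\Lambda(B)$, with $\Lambda$ and $\Gamma$ given in (4) and (5) (Theorem 1).
- A two-threshold policy on a shared queue comes arbitrarily close to this constant (Theorem 2).
- The algorithm of [1] has gap asymptotic to $\Lambda(N(c-\theta)V)$, where $c$ is the rejection price and $\theta$ the multiplier (Theorem 3).

Theorem 4 covers heterogeneous servers. With a unique multiplier and finite fourth moments, it improves the expected gap in [1] from $O(1/V)$ to $o(V^{-3})$.

## II. Problem formulation

### A. Front-end load balancing

In slot $t$, $\lambda(t)$ requests arrive with rejection price $c(t)\ge0$. These pairs are i.i.d. on a finite set. The controller admits $A(t)\le\lambda'(t):=\min\{\lambda(t),R_{\max}\}$ requests and pays $c(t)d(t)$ for the other $d(t)=\lambda(t)-A(t)$.

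Requests wait in $N$ separate queues or in one shared queue. Both architectures appear in [1]. The total backlog starts at zero and obeys
$$Q(t+1)=Q(t)+A(t)-\sum_n\mu_n(t)H_n(t)+U(t).\tag{1}$$
Here $H_n(t)$ indicates that server $n$ is active, and $U(t)\ge0$ is unused service. For each $n$, the amounts $\mu_n(t)\in[0,\mu_{\max}]$ are i.i.d. with mean $\mu_n>0$.

### B. Server model

Each server operates in consecutive frames. At the start of a frame it chooses one of finitely many *options* $\alpha$. It may stay active for one slot. Otherwise it picks a sleep mode and an idle time $I\le I_{\max}$, is *off* for $I$ idle slots and a random setup time, and is then active for one slot. Idle, setup and active slots have given costs.

Let $X_{n,\alpha}$ be the off time and $T_{n,\alpha}=X_{n,\alpha}+1$ the frame length. All setup times have finite variance. Define
$$r_{n,\alpha}=\frac{\mu_n}{\mathbb E T_{n,\alpha}},\qquad p_{n,\alpha}=\frac{\mathbb E[\text{frame cost}]}{\mathbb E T_{n,\alpha}}.$$
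We draw off times in advance as an independent array $X_{n,\alpha}(s)$. This entry is used if server $n$ begins option $\alpha$ in slot $s$. Arrivals, service amounts and the array are mutually independent.

A *causal policy* may be centralized and randomized, and may know all distributions. In slot $t$ it sees the past, the pair $(\lambda(t),c(t))$, and which setups have ended.

### C. Performance objective

The benchmark $J^*$ is the optimal stationary cost of [1, Sec. IV-B]. It minimizes the mean cost over admission rules and time shares of options, subject to the admitted rate being at most the service rate. By linear programming duality, $J^*$ is the maximum over $\theta\ge0$ of
$$\mathbb E\big[c(t)\lambda(t)-(c(t)-\theta)^+\lambda'(t)\big]+\sum_n\min_\alpha(p_{n,\alpha}-\theta r_{n,\alpha}).$$
Fix a maximizer $\theta$, called a *multiplier*. The options attaining the minima are *optimal*. Let $r_n^-$ and $r_n^+$ be the least and greatest rates among them. Put $\lambda^-=\mathbb E[\lambda'(t);c(t)>\theta]$ and $\lambda^+=\mathbb E[\lambda'(t);c(t)\ge\theta]$. The one-sided derivatives show that the multiplier is unique exactly when
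$$\lambda^-<\sum_n r_n^+\quad\text{and, if }\theta>0,\quad\sum_n r_n^-<\lambda^+.\tag{2}$$

The *gap* of a policy is the limsup of its expected time average cost, minus $J^*$. Let $\Delta(B)$ be the infimum of the gap over causal policies with $Q(t)\le B$ for all $t$. Costs per slot are bounded, so by Fatou's lemma a lower bound on $\Delta(B)$ also limits probability 1 guarantees.

Define the bounded, nonnegative *regret*
$$Z(t)=(c(t)-\theta)^+(\lambda'(t)-A(t))+(\theta-c(t))^+A(t)+\theta U(t)+\sum_n Z_n(t).$$
If server $n$ begins option $\alpha$ in slot $t$, then $Z_n(t)$ is $\mathbb ET_{n,\alpha}$ times the excess of $p_{n,\alpha}-\theta r_{n,\alpha}$ over its minimum. Otherwise $Z_n(t)=0$.

**Lemma 1.** A policy with bounded backlog has gap $\limsup_T T^{-1}\sum_{t<T}\mathbb EZ(t)$.

*Proof.* By (1), $\sum_{t<T}(A-\sum_n\mu_n(t)H_n+U)$ is bounded. Add $\theta$ times this sum to the total cost. The admission terms become $c\lambda-(c-\theta)^+\lambda'$ plus the first two terms of $Z$. A frame contributes $\mathbb ET_{n,\alpha}(p_{n,\alpha}-\theta r_{n,\alpha})$ in expectation. The lengths of the frames that server $n$ begins before $T$ sum to $T$ plus an overshoot. Its mean is at most $\sum_\alpha\sum_{x\ge0}\mathbb E(T_{n,\alpha}-x)^+<\infty$. Divide by $T$. ∎

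**Assumption 1** (used for Theorems 1–3).

1. The servers are identical, with mean service $\mu$. Also $c(t)\equiv c$ and $\lambda(t)\le R_{\max}$, with mean $\lambda$.
2. For some $\theta\in(0,c)$, exactly two options minimize $p_\alpha-\theta r_\alpha$: staying active, and one *optimal sleep*.
3. The off time $X$ of the optimal sleep has mean $m$ and tail $\bar F(x)=\Pr[X>x]\sim Lx^{-\beta}$, with $L>0$ and $\beta>2$.
4. The number $y=N-\lambda/\mu$ is not an integer, and $0<y<Nm/(m+1)$.

By (2), this $\theta$ is the unique multiplier. Condition 2 holds, for example, with one sleep mode, free idle slots, and cost $e>0$ per active or setup slot. The optimal sleep then has $I=I_{\max}$, and $\theta=eI_{\max}/(\mu m)$, provided $c$ exceeds this value.

Write
$$w=\beta-1,\quad k=\lceil y\rceil,\quad y_j=y-j,\quad f=y_{k-1}\in(0,1),\quad\nu=\mu(1-f).\tag{3}$$
The answers are expressed through
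$$\Lambda(B)=(c-\theta)\,\nu\,\frac{y_0y_1\cdots y_{k-1}}{k!}\left[\frac{L}{mw}\Big(\frac\nu B\Big)^{w}\right]^k,\tag{4}$$
$$\Gamma=kw\int_1^\infty z^{-w-1}\Big(z+\frac{1-f}{f}\Big)^{-(k-1)w}dz.\tag{5}$$
We have $\Gamma=1$ if $k=1$, and $\Gamma<1$ otherwise. Since $1/f\le z+(1-f)/f\le z/f$ for $z\ge1$,
$$f^{(k-1)w}\le\Gamma\le kf^{(k-1)w}.\tag{6}$$

Below, $C$ and $\gamma$ denote positive constants. They may depend on the instance and on fixed auxiliary parameters, but not on $B$, $V$, time or the policy.

## III. A two-threshold control algorithm

### A. Intuition on the algorithm design

Suppose $j<k$ servers are stuck in long setups. Service matches demand only if, on average, $y_j$ further servers are off. Sleeps must then begin at rate $y_j/m$, and each may add another stuck server. With $k$ servers stuck, the backlog grows at rate $\nu$. This count suggests that holding the backlog near zero costs $\Lambda(B)$.

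Stored work gives the controller a better option. With $k-1$ servers stuck, the others exceed demand by only $\mu f$. A full buffer lets them all stay active for $B/(\mu f)$ slots without wasting service. No sleep begins during that time, and a stuck server may return. If none does, the last risk is taken with an empty buffer. The gain is the factor $\Gamma$.

### B. Thresholding algorithm on admission and service

A frame begun in slot $s$ is *old* in slot $t$ if it is still off and $t-s\ge B^{3/4}$.

**Algorithm 1** (shared queue, parameter $0<\eta<1/3$).

- Set the threshold to $\eta B$ if at least $k-1$ frames are old, and to $(1-2\eta)B$ otherwise.
- A server beginning a frame takes the optimal sleep if $Q(t)$ is below the threshold. Otherwise it stays active.
- Reject the arrivals if $Q(t)>(1-\eta)B$ and at least $k$ servers are off, or if $Q(t)>B-R_{\max}$. Otherwise admit them.

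## IV. Performance analysis

Assumption 1 holds in Sections IV-A to IV-D, except in Lemma 5. For $a\ge0$ and $b>0$, let
$$\mathcal R(a,b)=\{x_1>\dots>x_{k-1}>x_k+a,\ x_k>b\},$$
which means $\{x_1>b\}$ when $k=1$. Put
$$G(a,b)=(c-\theta)\,\nu\,y_0\cdots y_{k-1}\Big(\frac Lm\Big)^k\int_{\mathcal R(a,b)}\prod_i x_i^{-\beta}\,dx .$$
The integral equals $\frac{1}{(k-1)!\,w^{k-1}}\int_b^\infty x^{-\beta}(x+a)^{-(k-1)w}dx$. Hence
$$G(0,1/\nu)B^{-kw}=\Lambda(B),\qquad G\big(1/(\mu f),1/\nu\big)B^{-kw}=\Gamma\Lambda(B).\tag{7}$$

### A. Frozen systems

A *list* $\sigma=((s_1,n_1),\dots,(s_j,n_j))$ is a lexicographically increasing sequence of (slot, server) pairs. Let $\chi_\sigma$ indicate that each server $n_i$ begins an optimal sleep in slot $s_i$. Let $\mathbb P^\sigma$ be the law of the system when these $j$ array entries are set to $\infty$. We call those frames *frozen*.

A causal policy cannot distinguish an unfinished setup from an infinite one. So for $t\ge s_j$ and any bounded $W$ determined by slots up to $t$,
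$$\mathbb E[\chi_\sigma W;\ \text{all frames of }\sigma\text{ are off in slot }t]=\prod_i\bar F(t-s_i)\;\mathbb E^\sigma[\chi_\sigma W].\tag{8}$$

Fix $K$ and $C_0$, and consider lists with $s_j\le s_1+KB$. The *window* of $\sigma$ is $[s_1-C_0B,\,s_1+KB]$, restricted to nonnegative slots. It is *clean* if no unfrozen entry $X_{n,\alpha}(s)>B^{3/4}$ has its interval $[s,s+X_{n,\alpha}(s))$ meeting the window. In a clean window, only frozen frames can be old.

**Lemma 2.** The following hold uniformly over lists and policies.

(i) The window is clean with $\mathbb P^\sigma$-probability $1-o(1)$.

(ii) There is a variable $\mathcal E\ge1$ with $\mathbb E^\sigma\mathcal E=O(\sqrt B)$ such that, on $\{\chi_\sigma=1\}$, every interval $[s,t)$ of the window with exactly $i$ frozen frames off throughout satisfies
$$Q(t)-Q(s)=\mu\big(mS+S'-y_i(t-s)\big)-\sum d+\sum U+O(\mathcal E).\tag{9}$$
Here $S$ counts the unfrozen optimal sleeps begun in the interval, and $S'$ is the sum of the mean off times of the non-optimal frames begun there. If every frame begun there is an optimal sleep, then $(m+1)S=(N-i)(t-s)+O(\mathcal E)$.

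*Proof.* The failure probability in (i) is at most $\sum_{n,\alpha}\mathbb E[X_{n,\alpha}+CB;\,X_{n,\alpha}>B^{3/4}]=O(B^{-1/2})$.

For (ii), the centered arrivals, centered service amounts and centered unfrozen off times form martingales with bounded increment variances. By Doob's inequality, their maxima over the window have mean $O(\sqrt B)$. The number of off slots in the interval is $i(t-s)$ plus the off times of the frames begun in it, apart from frames straddling an endpoint. The straddling parts are bounded by the overshoot at the start of the window and the largest unfrozen entry in it. These have means $O(1)$ and $O(\sqrt B)$. Substituting in (1) gives (9). Counting the slots of the unfrozen servers gives the last claim. ∎

Measure time from $s_1$ in units of $B$ slots. Denote scaled time by $\xi$, and put $\xi_i=(s_i-s_1)/B$. Define:

- $q(\xi)$, the backlog divided by $B$;
- $D(\xi)$, the number of rejections since $s_j$, divided by $B$;
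- $Y(\xi)$, equal to $m/B$ times the number of optimal sleeps begun after $(s_j,n_j)$ and up to time $\xi$.

For a given policy, choose $T\ge B^{kw+2}$ such that the average regret up to $T$ is within $B^{-kw-1}$ of the gap. Changing $O(B)$ slots at either end then changes this average by $o(B^{-kw})$. For variables $W_\sigma$, define
$$\langle W\rangle_j=\frac{m^j}{TB^{j-1}}\sum_{|\sigma|=j,\ s_1<T}\mathbb E^\sigma[\chi_\sigma W_\sigma].$$
There are $O(TB^{j-1})$ terms. Thus errors that are uniformly $o(1)$ in mean contribute $o(1)$.

Freezing an entry affects neither the decision to use it nor the backlog at that moment. So for any bounded $\varphi$,
$$\big\langle\varphi(\xi_1,\dots,\xi_{j+1};q(\xi_{j+1}))\big\rangle_{j+1}=\Big\langle\int_{\xi_j}^K\varphi(\xi_1,\dots,\xi_j,\xi;q(\xi))\,dY(\xi)\Big\rangle_j.\tag{10}$$

Finally, $\langle1\rangle_1$ is $m$ times the frequency of optimal sleeps. The regret dominates a constant multiple of rejections, unused service and non-optimal frames. Averaging (1) therefore gives
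$$\langle1\rangle_1=y+o(1)\quad\text{whenever the gap is }o(1).\tag{11}$$

### B. Key feature of the fluid problem

Fix a nonincreasing $C^1$ function $g$ on $[0,\infty)$ with $0\le g(x)\le x^{-\beta}$ and $g=0$ on $[K,\infty)$. It serves as a truncated survival weight. For $x\ge0$ and $q\in[0,1]$, define
$$\kappa_k(x,q)=\mathbf 1\{x>(1-q)/\nu\},\qquad \kappa_{k-1}(x,q)=f\int g(z)\,\mathbf 1\Big\{\frac1\nu<z<x-\frac q{\mu f}\Big\}dz,$$
$$\kappa_j(x,q)=y_j\int_0^x g(z)\kappa_{j+1}(z,1)\,dz+\frac{g(x)}\mu\int_q^1\kappa_{j+1}(x,q')\,dq',\qquad1\le j\le k-2.$$
For $0=\xi_1\le\dots\le\xi_j\le K$, put $\omega(\xi)=\prod_{i\le j}g(\xi-\xi_i)$ and
$$\Phi_j(\xi_1,\dots,\xi_j;q)=\int_0^\infty\omega(\xi_j+x)\kappa_j(x,q)\,dx.$$
Each $\Phi_j$ is bounded and Lipschitz. It measures the weighted overflow time when the buffer is filled at once with at most $k-2$ servers stuck, and drained with $k-1$ stuck. The next lemma says that no other backlog path does better.

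**Lemma 3.** Let $1\le j<k$. Let $p:[\xi_j,K]\to[0,1]$ be Lipschitz, with $u:=y_j+p'/\mu\ge0$ almost everywhere. Then
$$\int_{\xi_j}^K u(\xi)\,\Phi_{j+1}(\xi_1,\dots,\xi_j,\xi;p(\xi))\,d\xi\ \ge\ \Phi_j(\xi_1,\dots,\xi_j;p(\xi_j)).$$

*Proof.* For $j<k$, the kernel $\kappa_j$ is Lipschitz, nonincreasing in $q$, and zero at $x=0$. We claim that, almost everywhere,
$$\partial_x\kappa_j\le-\mu y_j\,\partial_q\kappa_j.\tag{12}$$
For $j=k-1$ this is an equality. Suppose it holds for $j+1\le k-1$. Using $g'\le0$ and then $y_{j+1}<y_j$,
$$\partial_x\kappa_j\le g(x)\Big[y_j\kappa_{j+1}(x,1)+y_{j+1}\big(\kappa_{j+1}(x,q)-\kappa_{j+1}(x,1)\big)\Big]\le y_j\,g(x)\,\kappa_{j+1}(x,q).$$
The last expression is $-\mu y_j\partial_q\kappa_j$, which proves (12).

Let $v(\xi,q)=\int_0^\infty\omega(\xi+x)\kappa_j(x,q)\,dx$. This function is $C^1$ and vanishes at $\xi=K$. Integration by parts and (12) give $\partial_\xi v\ge\mu y_j\partial_qv$. We also have
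$$-\mu\,\partial_qv(\xi,q)\le\Phi_{j+1}(\xi_1,\dots,\xi_j,\xi;q).$$
For $j\le k-2$ this is an equality. For $j=k-1$ it reads
$$\int_{1/\nu}^\infty\omega\Big(\xi+z+\frac q{\mu f}\Big)g(z)\,dz\le\int_{(1-q)/\nu}^\infty\omega(\xi+z)g(z)\,dz,$$
which holds because $\omega$ is nonincreasing. Therefore
$$\frac d{d\xi}v(\xi,p(\xi))=\partial_\xi v+\mu(u-y_j)\partial_qv\ge\mu u\,\partial_qv\ge-u\,\Phi_{j+1}.$$
Integrate from $\xi_j$ to $K$. ∎

The function $\Phi_1$ is smallest at $q=0$ if $k=1$, and at $q=1$ if $k\ge2$. Unrolling the kernels gives, in both cases,
$$y\min_q\Phi_1(0;q)=y_0\cdots y_{k-1}\int_{\mathcal R(1/(\mu f),\,1/\nu)}\prod_ig(x_i)\,dx.\tag{13}$$

### C. Lower bound for all causal policies

**Theorem 1.** Under Assumption 1, $\Delta(B)\ge(1-o(1))\,\Gamma\Lambda(B)$.

*Proof.* We may assume that the policy has gap at most $\Lambda(B)$. The events "the old frames in slot $t$ are exactly those of $\sigma$" are disjoint. By (8),
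$$\mathbb EZ(t)\ge\sum_{j=1}^k\ \sum_{|\sigma|=j}\ \prod_i\bar F(t-s_i)\ \mathbb E^\sigma[\chi_\sigma Z(t);\ \text{no other frame is old}],\tag{14}$$
where the inner sum is over lists with $t-KB\le s_1$ and $s_j\le t-B^{3/4}$.

*Step 1: little regret occurs with fewer than $k$ frames frozen.* Let $R_\sigma=B^{-1}\sum_{t=s_j}^{s_1+KB}Z(t)$. Dropping its first $B^{3/4}$ slots and inserting the indicator in (14) changes it by $o(1)$ in mean, by Lemma 2(i). Each weight in (14) is at least $\gamma B^{-j\beta}$. Averaging over $t$ shows that
$$\gamma B^{-jw}\big(\langle R\rangle_j-o(1)\big)\le CB^{-kw}.$$
Hence $\langle R\rangle_j=o(1)$ for $j<k$.

*Step 2: regret with $k$ frames frozen.* For $x\ge B^{3/4}$ we have $\bar F(x)\ge(1-o(1))LB^{-\beta}g(x/B)$. Also $Z(t)\ge(c-\theta)d(t)$. The terms with $j=k$ thus give
$$B^{kw}\cdot\text{gap}\ge(c-\theta)(L/m)^k\Big\langle\int\omega\,dD\Big\rangle_k-o(1).$$
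Since $-\mu y_k=\nu$ and $q\le1$, equation (9) gives
$$D(\xi)\ge\big(\nu(\xi-\xi_k)-1+q(\xi_k)\big)^+-O(\mathcal E/B).$$
The weight $\omega$ is nonincreasing. Integrating by parts yields $\langle\int\omega\,dD\rangle_k\ge\nu\langle\Phi_k\rangle_k-o(1)$. Here and below, $\Phi_j$ is evaluated at $(\xi_1,\dots,\xi_j;q(\xi_j))$.

*Step 3: from $j+1$ frozen frames to $j$.* Let $1\le j<k$. Interpolate $Y$ linearly between slots, at a cost of $O(1/B)$. It is then Lipschitz with constant $Nm$. Let $p(\xi)$ be the projection onto $[0,1]$ of
$$q(\xi_j)+\mu\big(Y(\xi)-y_j(\xi-\xi_j)\big).$$
The slope of $p$ is at least $-\mu y_j$, so Lemma 3 applies to $p$. Put $\hat Y(\xi)=\int_{\xi_j}^\xi u$ and $e_\sigma=R_\sigma+\mathcal E/B$. By (9), both $\sup|p-q|$ and $\sup|\hat Y-Y|$ are $O(e_\sigma)$.

In $\int\Phi_{j+1}(\dots,\xi;q(\xi))\,dY$, replace $q$ by $p$ using the Lipschitz property. Then replace $Y$ by $\hat Y$ using integration by parts. Each replacement costs $O(e_\sigma)$. Lemma 3, (10) and Step 1 now give
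$$\langle\Phi_{j+1}\rangle_{j+1}\ge\langle\Phi_j\rangle_j-o(1).$$

By (11), $\langle\Phi_1\rangle_1\ge y\min_q\Phi_1-o(1)$. Combine these inequalities with (13). All errors are uniform over policies. Finally, let $g$ increase to $x^{-\beta}$ and use (7). ∎

### D. Optimal time average cost

The next lemma evaluates both Algorithm 1 and the algorithm of [1].

**Lemma 4.** Consider policies indexed by $B$, with $Q(t)\le B$. Suppose there are $a\ge0$ and $b>\eta_0>0$ with the following properties.

(a) Up to $o(B^{-kw})$, the average regret comes from rejections in slots where at least $k$ optimal sleeps, begun at least $\eta_0B$ slots earlier, are off.

(b) There is $C_0$ such that, for every $K$, uniformly over lists with $s_1\ge C_0B$, the following hold on $\{\chi_\sigma=1\}$ and $[\xi_j,K]$. The uniform errors are $o(1)$ in $\mathbb P^\sigma$-probability.

- If $j\le k-2$, then $Y(\xi)=y_j(\xi-\xi_j)$.
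- If $j=k-1$, then $Y(\xi)=f(\xi-\xi_j-a)^+$.
- If $j=k$, and either $k=1$ or $\xi_k\ge\xi_{k-1}+a$, then $D(\xi)=\nu(\xi-\xi_k-b)^+$.

Then the gap is asymptotic to $G(a,b)B^{-kw}$.

*Proof.* The event in (a) has probability at most $C(\sum_{x\ge\eta_0B}\bar F(x))^k=O(B^{-kw})$, so (11) applies. Bound the rejections on that event by a union over lists of length $k$, and use (8). Lists with $s_1<t-KB$ contribute $O(K^{-w})B^{-kw}$, with a constant independent of $K$.

For the other lists, inserting the indicator that no other frame is old makes the events disjoint. By Lemma 2(i), this changes their sum by $o(B^{-kw})$. Thus
$$B^{kw}\cdot\text{gap}=(c-\theta)(L/m)^k\Big\langle\int_{\xi_k+\eta_0}^K\prod_i(\xi-\xi_i)^{-\beta}\,dD(\xi)\Big\rangle_k+O(K^{-w})+o(1),$$
where the integral is zero if its range is empty.

By (10) and (b), lists with $\xi_k<\xi_{k-1}+a$ have total weight $o(1)$. For the rest, integration by parts lets us replace $D$ by its limit. This leaves a bounded Lipschitz function of the $\xi_i$. Apply (10) and (b) $k-1$ times, and then (11). The bracket converges to $\nu y_0\cdots y_{k-1}$ times the integral of $\prod_i x_i^{-\beta}$ over $\mathcal R(a,b)\cap\{x_1<K\}$, where $x_i=\xi-\xi_i$. Let $K\to\infty$. ∎

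We also need to rule out short queues. The following lemma holds in the general model and is proved in Appendix A.

**Lemma 5.** Suppose $\sum_nr_n^-<\lambda^+$, and let $h\ge1$. Assume that:

- whenever some queue is below $h$ and $c(t)\ge\theta$, all $\lambda'(t)$ requests join a shortest queue;
- every frame that server $n$ begins while its queue is below $h$ has rate at most $r_n^-$.

Then, for $t\ge Ch$ and $z\ge0$, the shortest queue is below $h-z$ with probability at most $Ce^{-\gamma z}$. The constants do not depend on $h$. The same holds for a shared queue.

**Theorem 2.** Under Assumption 1, Algorithm 1 has gap asymptotic to
$$G\Big(\frac{1-3\eta}{\mu f},\frac{1-2\eta}{\nu}\Big)B^{-kw}.$$
Consequently,
$$\Delta(B)\sim\Gamma\Lambda(B).$$

Appendix B verifies the conditions of Lemma 4, which gives the first claim. The second follows from Theorem 1 and (7) by letting $\eta\to0$.

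## V. Performance of the drift-plus-penalty algorithm

The algorithm of [1] uses separate queues $Q_n$. Let $M(t)=\min_nQ_n(t)$. If $M(t)\le Vc(t)$, it sends $\lambda'(t)$ requests to a shortest queue. Otherwise it rejects all arrivals. Thus $Q_n(t)\le Vc_{\max}+R_{\max}$. At the start of a frame, server $n$ minimizes
$$Vp_{n,\alpha}-Q_nr_{n,\alpha}+b_{n,\alpha}.$$
This is the ratio rule of [1, Sec. III-C]. We use only that the constants $b_{n,\alpha}$ do not depend on $V$. The virtualized version in [1, Sec. V] incurs the same costs.

For every sufficiently small $\delta>0$ and all large $V$, the following hold.

- **(P1)** No price other than $\theta$ lies within $4\delta$ of $\theta$. A server with $|Q_n-\theta V|\le4\delta V$ chooses an optimal option.
- **(P2)** A server with $Q_n\ge(\theta+\delta)V$ chooses a rate of at least $r_n^+$. A server with $Q_n\le(\theta-\delta)V$ chooses a rate of at most $r_n^-$.

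Property (P1) follows because there are finitely many prices and options. For (P2), an option of rate $r<r_n^+$ loses at least $\delta V(r_n^+-r)-O(1)$ to the fastest optimal option. The other case is symmetric.

### A. Identical servers

**Theorem 3.** Under Assumption 1, the algorithm of [1] has gap asymptotic to $\Lambda(N(c-\theta)V)$. With its buffer bound $B=N(cV+R_{\max})$,
$$\lim_{V\to\infty}\frac{\text{gap}}{\Delta(B)}=\frac{1}{\Gamma\,(1-\theta/c)^{kw}}.$$

The first claim is proved in Appendix C, and the second follows from Theorem 2.

The algorithm therefore attains the optimal order without knowing the arrival rate. The factor $(1-\theta/c)^{-kw}$ arises because its queues rest at $\theta V$, which is the effect that place-holder packets address in [3]. The factor $1/\Gamma$ remains even if that resting backlog is not counted against the buffer. By (6), it is unbounded as $f\to0$ for every $k\ge2$.

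For example, take $N=10$, $\lambda/\mu=6.5$ and $\beta=5$. Then the optimal gap has order $B^{-16}$, and $1/\Gamma$ lies between $2^{10}$ and $2^{12}$.

### B. Heterogeneous servers

**Theorem 4.** Consider any instance of the general model of Section II whose multiplier is unique. There is $\epsilon>0$ such that the algorithm of [1] has gap
$$O\Big(\max_{n,\alpha}\mathbb E[T_{n,\alpha};\,T_{n,\alpha}>\epsilon V]+V^{-4}\Big).$$
If the setup times have finite fourth moments, the gap is $o(V^{-3})$.

The bound is proved in Appendix D. The last claim follows from $\mathbb E[T;T>x]\le x^{-3}\mathbb E[T^4;T>x]$.

The exponent 3 cannot be raised on this class. Theorem 1 with $N=1$ and $\beta=4+\epsilon'$ gives, for every $\epsilon'>0$, an instance with finite fourth moments and $\Delta(B)=\Omega(B^{-3-\epsilon'})$.

## VI. Conclusions

Under Assumption 1, the least gap with buffer $B$ is asymptotic to $\Gamma\Lambda(B)$. The algorithm of [1] achieves this order, and the exact factor by which it can be improved is given in Theorem 3. The improvement comes from storing work so that sleeps can be postponed while other servers are stuck.

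These results concern a hard buffer bound, as guaranteed in [1]. They do not optimize mean delay, and for $k\ge2$ Algorithm 1 deliberately keeps a long queue. Exact constants at integer loads and for heterogeneous servers are not determined here.

## Appendix A— Proof of Lemma 5

Let $W=\sum_n(h-\mu_{\max}-Q_n)^+$. Call a frame of server $n$ *slow* if its rate is at most $r_n^-$. Service raises $W$ only at a queue below $h$. A separate queue cannot fall before the last slot of a frame, so that frame is slow. While $W>NR_{\max}$, each batch with $c(t)\ge\theta$ lowers $W$ by its full size.

Choose a constant $x$ so that the numbers $r_n'=\max_{\alpha\text{ slow}}\mu_n/\mathbb E[T_{n,\alpha}\wedge x]$ sum to less than $\lambda^+$. The truncated lengths of the frames that a server begins in $[s,t)$ total at most $t-s+x$. Its slow frames therefore offer at most $r_n'(t-s)+C$, plus a martingale term with bounded increments.

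Let $s$ be the last slot up to $t$ with $W\le NR_{\max}$, or $0$ if there is none. Then
$$W(t)\le W(s)+C-\gamma(t-s)+\mathcal M(t)-\mathcal M(s),$$
where $\mathcal M$ is a martingale with bounded increments. Also $W(0)\le Nh$. Azuma's inequality and a union bound over $s$ give the claim for $t\ge Ch$.

For a shared queue, $W$ has one term. The queue is below $h$ throughout $(s,t)$, so every frame begun there is slow, and the same argument applies. ∎

## Appendix B— Proof of Theorem 2

*Condition (a).* Only optimal options are used. Lemma 5 with $h=\eta B$ shows that unused service is exponentially rare.

Next suppose $Q(t)>B-R_{\max}$. Since the last slot with $Q\le(1-\eta)B$, no sleep has begun, so the number of off servers has not increased. While that number is at least $k$, nothing is admitted. Afterwards the mean increment of $Q$ is at most $-\mu f$, yet $Q$ must rise by $\eta B-2R_{\max}$. Azuma's inequality and a union bound over the start of this last phase give probability at most $Ce^{-\gamma B}$.

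Every other rejection occurs with at least $k$ servers off and $Q>(1-\eta)B$. Sleeps begin only below $(1-2\eta)B$, so all these frames began at least $\eta B/R_{\max}$ slots earlier. Take $\eta_0=\eta/R_{\max}$, which is less than $(1-2\eta)/\nu$.

*Condition (b).* By Lemma 2, we may assume that the window is clean and $\mathcal E\le B^{3/4}$. Suppose $i\le k-1$ frames are frozen and the threshold is $hB$.

While $Q\ge hB$, no sleep begins. By (9), $q$ falls at rate $\mu y_i$, or faster if there are rejections. While $Q<hB$, every new frame is a sleep and nothing is rejected. By Lemma 2(ii), $q$ rises at rate at least
$$\mu\Big(\frac{(N-i)m}{m+1}-y_i\Big)>0.$$
Apply these facts to the interval since the last crossing of $hB$. They show that $q$ reaches $h$ in bounded scaled time and then stays within $o(1)$ of it. A frozen frame becomes old after $o(B)$ slots, during which $q$ moves by $o(1)$.

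Choose $C_0$ large enough for $q$ to reach the threshold before $s_1$. With $j\le k-2$ frames frozen, $q$ stays at $1-2\eta$, and (9) gives $Y=y_j(\xi-\xi_j)$. With $j=k-1\ge1$, no sleep begins while $q$ falls to $\eta$. This takes time $a=(1-3\eta)/(\mu f)$, after which $Y$ grows at rate $f$.

For the lists of length $k$ covered by (b), we have $q(\xi_k)=\eta+o(1)$. From then on, $q$ rises at rate at least $\nu$ whenever nothing is rejected. It spends time $o(1)$ below $\eta$, so $Y=o(1)$. Rejections begin at level $1-\eta$ and hold $q$ there. By (9), $D=\nu(\xi-\xi_k-b)^+$ with $b=(1-2\eta)/\nu$. All these identities hold up to $o(1)$, as required. ∎

## Appendix C— Proof of Theorem 3

We apply Lemma 4 with $B=N(cV+R_{\max})$, $a=0$ and $b=(1-\theta/c)/\nu$. By (P2), a server goes off only when its queue is below $(\theta+\delta)V$. By (P1), it chooses a non-optimal option only when its queue is below $(\theta-4\delta)V$.

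*Condition (a).* Lemma 5 with $h=(\theta-\delta)V$ shows that unused service and non-optimal frames have exponentially small frequency. So do slots in which a non-optimal frame is off.

A rejection in slot $t$ requires every queue to exceed $cV$. Hence, for some $\eta_0\in(0,b)$, no server has gone off in the last $\eta_0B$ slots. It remains to bound rejections with fewer than $k$ servers off. Let $s=t-\lceil\sqrt B\rceil$.

- Suppose fewer than $k$ servers are off in slot $s$. Then some $N-k+1$ servers are active throughout $[s,t]$. Their total backlog falls by at most $NR_{\max}$, although their mean service exceeds the arrival rate by $\mu f$. By Hoeffding's inequality, this has probability at most $Ce^{-\gamma\sqrt B}$.
- Otherwise, $k$ sleeps of age at least $\eta_0B/2$ are off in slot $s$, and one of them ends by slot $t$. A union bound over the array gives probability at most
$$C\sum_{x\ge\eta_0B/2}\big(\bar F(x)-\bar F(x+t-s)\big)\Big(\sum_{x\ge\eta_0B/2}\bar F(x)\Big)^{k-1}=O\big(B^{-kw-1/2}\big).$$

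*Condition (b), lower bound on the queues.* Up to the end of the window, $\mathbb P^\sigma$ is the original law conditioned on an event of probability at least $\gamma B^{-k\beta}$. Lemma 5 thus shows that, with probability $1-o(1)$, all queues exceed $(\theta-2\delta)V$ throughout $[s_1,s_1+KB]$.

*Condition (b), upper bound on the queues.* Let $|\sigma|\le k-1$, allowing the empty list with a window around any given slot. Let $\mathcal G$ be the set of servers outside $\sigma$, so that $\lambda/|\mathcal G|<\mu$. Condition on an array for which the window is clean. A server in $\mathcal G$ is then active whenever its queue exceeds
$$h=(\theta+\delta)V+R_{\max}(B^{3/4}+1).$$

Put $\Psi=\sum_{n\in\mathcal G}e^{\zeta(Q_n-h)}$ for a small constant $\zeta>0$. Arrivals join a shortest queue, whose term is at most $\Psi/|\mathcal G|$. The conditional mean increment of $\Psi$ is therefore at most
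$$\zeta\lambda\Psi/|\mathcal G|-\zeta\mu(\Psi-N)+C\zeta^2\Psi\le-\gamma\Psi+C.$$
At the start of the window, $\Psi\le Ne^{\zeta B}$. For large $C_0$, it follows that $\mathbb E\Psi\le C$ from slot $s_1$ on. Markov's inequality and a union bound keep all queues in $\mathcal G$ below $h+O(\log B)$, with probability $1-o(1)$. A frozen server's queue is below $(\theta+\delta)V$ when its frame begins, and grows only when it is shortest. It obeys the same bound.

Since $\delta$ is arbitrary, all queues equal $\theta V+o(V)$ from the last entry of $\sigma$ on. There are no rejections, unused service or non-optimal frames. Thus (9) gives $Y=y_j(\xi-\xi_j)+o(1)$.

*Condition (b) with $k$ frames frozen.* Applying the above to the first $k-1$ entries shows that all queues are $\theta V+o(V)$ in slot $s_k$. Put $W=\sum_n((\theta+2\delta)V-Q_n)^+$, so that $W(s_k)=O(\delta V)$.

While $W>NR_{\max}$, every batch lowers $W$ by its full size, and the mean offered service is at most $\lambda-\nu$. By Azuma's inequality, with probability $1-o(1)$, $W\le\delta V$ from slot $s_k+O(\delta V)$ to the end of the window. No sleep begins in that period. Since $\delta$ is arbitrary, $Y=o(1)$.

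Now (9) gives $D(\xi)=\nu(\xi-\xi_k)-q(\xi)+\theta/c+o(1)$. Always $q\le1$, and $q=1-o(1)$ at every rejection. Using the identity at $\xi$, and at the last rejection before $\xi$, gives $D(\xi)=\nu(\xi-\xi_k-b)^++o(1)$.

Lemma 4 and (7) show that the gap is asymptotic to $\Lambda((1-\theta/c)B)\sim\Lambda(N(c-\theta)V)$. ∎

## Appendix D— Proof of Theorem 4

Fix $\delta$ as in (P1) and (P2), with $4\delta<\theta$ if $\theta>0$. Call slot $t$ *bad* if $|M(t)-\theta V|>3\delta V$.

*Step 1: the gap is at most $C$ times the frequency of bad slots.* In a slot that is not bad, the admission terms of $Z$ vanish by (P1), and $\theta U(t)=0$. A non-optimal frame begins either in a bad slot or with $Q_n>(\theta+4\delta)V$. Call a frame of the second kind *high*.

The quantity $(Q_n-(\theta+3.5\delta)V)^+$ grows only in bad slots, and by at most $R_{\max}$. The service in the last slot of a high frame lowers it by the full amount $\mu_n(t)$, since $Q_n$ cannot fall earlier in the frame. So the frequency of high frames at server $n$ is at most $R_{\max}/\mu_n$ times that of bad slots.

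*Step 2: short queues.* If $\theta>0$, Lemma 5 and (2) show that $M(t)<(\theta-3\delta)V$ is exponentially rare. If $\theta=0$, it is impossible.

*Step 3: long queues.* By (2), there is $\zeta>0$ with $2\zeta<\min_nr_n^+$ and $\sum_n(r_n^+-2\zeta)\ge\lambda^-+\zeta$. Let $\ell=\lfloor\eta V\rfloor$, with $\eta$ so small that no queue moves by more than $\delta V$ in $\ell$ slots. Call a block of $\ell$ slots *typical* if:

- the sum of $\lambda'(t)$ over its slots with $c(t)>\theta$ is at most $(\lambda^-+\zeta)\ell$; and
- each server whose queue stays above $(\theta+\delta)V$ offers service at least $(r_n^+-\zeta)\ell$.

Let $x_n$ and $x_n'$ be the values of $(Q_n-(\theta+2\delta)V)^+$ at the start and end of a typical block. A queue with $x_n>0$ wastes no service and receives only requests priced above $\theta$. If it receives any, it is shortest at that moment, so $x_n\le x_{\min}+C\ell$. Hence
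$$\sum_nx_n\,(\text{arrivals to }n)\le x_{\min}(\lambda^-+\zeta)\ell+C\ell^2,$$
$$\sum_nx_n\,(\text{service at }n)\ge x_{\min}(\lambda^-+\zeta)\ell+\zeta\ell\sum_nx_n.$$
In Euclidean norm, this gives $\|x'\|^2\le\|x\|^2-2\zeta\ell\|x\|+C_1\ell^2$, with $C_1$ independent of $\eta$.

So a typical block lowers $\|x\|$ by at least $\zeta\ell/2$ if $\|x\|\ge C_1\ell/\zeta$. Otherwise it leaves $\|x'\|\le C_2\ell$, where $C_2^2=C_1^2/\zeta^2+C_1$. Take $\eta\le\delta/C_2$. Since $\|x\|=O(V)$, a fixed number of consecutive typical blocks ending at $t$ forces $M(t)\le(\theta+3\delta)V$.

*Step 4: the blocks are typical.* A frame longer than $\epsilon V$ meets these blocks with probability at most $C\max_{n,\alpha}\mathbb E[T_{n,\alpha};T_{n,\alpha}>\epsilon V]$. The centered arrivals and service amounts in a block are $O(V^{3/4})$, except with probability $Ce^{-\gamma\sqrt V}$.

For the frame lengths we use Freedman's inequality [10]. A martingale with increments bounded by $h$ and total conditional variance at most $v$ deviates by $z$ or more with probability at most $2(\mathrm ev/(zh))^{z/h}$. Apply it to the centered truncated lengths $T\wedge\epsilon V$ of the frames that a server begins in a block. Take $h=\epsilon V$, $v=O(V)$ and $z=\zeta'\ell$. For fixed $\zeta'>0$ and small $\epsilon$, the bound is $O(V^{-4})$.

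Outside these events, suppose queue $n$ stays above $(\theta+\delta)V$ and its server begins $F$ frames in the block. Their total length is at least $\ell-\epsilon V$. By (P2), each has mean length at most $\mu_n/r_n^+$. Therefore
$$F\mu_n\ge r_n^+(\ell-\epsilon V-\zeta'\ell).$$
For small $\zeta'$ and $\epsilon$, the server thus offers at least $(r_n^+-\zeta)\ell$, and the block is typical. Combining Steps 1–4 with Lemma 1 proves the theorem. ∎

## References

[1] X. Wei and M. J. Neely, "Data center server provision: Distributed asynchronous control for coupled renewal systems," arXiv:1512.01609.

[2] X. Wei and M. J. Neely, "Asynchronous optimization over weakly coupled renewal systems," arXiv:1608.00195.

[3] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795.

[4] S. Supittayapornpong and M. J. Neely, "Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers," arXiv:1501.03457.

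[5] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

[6] Vineeth B. S. and U. Mukherji, "On the optimal tradeoff of average service cost rate, average utility rate, and average delay for the state dependent M/M/1 queue," arXiv:1311.0486.

[7] P. Jelenković and P. Momčilović, "Asymptotic loss probability in a finite buffer fluid queue with heterogeneous heavy-tailed on-off processes," *Ann. Appl. Probab.*, vol. 13, no. 2, pp. 576–603, 2003.

[8] B. Zwart, S. Borst and M. Mandjes, "Exact asymptotics for fluid queues fed by multiple heavy-tailed on-off flows," *Ann. Appl. Probab.*, vol. 14, no. 2, pp. 903–957, 2004.

[9] Z. Li, M. Harchol-Balter and A. Scheller-Wolf, "SPLIT: SymPathy for Large jobs Improves Tail latency," arXiv:2605.13749.

[10] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, no. 1, pp. 100–118, 1975.
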